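\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}

\title{High-Accuracy Isotropic Total Variation Denoising and Well-Sampled Tomographic Reconstruction Are as Hard as Dense Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One accurate evaluation of the proximal operator of the isotropic Total Variation (TV) is shown to solve a general linear program. A solvable system of $K$ linear inequalities in $K$ unknowns, with coefficients and unknowns in $[-1,1]$, is solved within $\epsilon$ by denoising, to accuracy $(\epsilon/K)^{O(1)}$, a plane image with $O(K^2\log^2(K/\epsilon))$ pixels. The grid and the forward differences are the usual ones, and no weights are used. Up to logarithmic factors, high-accuracy isotropic denoising in two or three dimensions is equivalent to linear programming with local constraints on the same grid. In the plane, a forward-difference TV whose norm treats the two axes alike is either a graph-cut TV, with a nearly linear time denoiser, or hard in the above sense. The hardness extends to reconstruction from well-sampled, band-limited parallel-beam data. These results are worst-case reductions, not unconditional lower bounds.

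\medskip\noindent
\textbf{Mathematics Subject Classification} 68Q25, 68U10, 90C05, 90C25, 92C55, 94A08
\end{abstract}

\section{Introduction}

This paper concerns the cost of accurately solving convex problems of the form
\begin{equation}
\min_{\bx\in X}\quad\Psi(\bx):=\tfrac12\|R\bx-\bb\|^2+\lambda\,TV(\bx),\label{eq:problem}
\end{equation}
where $X$ is $\R^n$ or $\R^n_+$. Our theorems hold for both choices. When $R$ discretizes the Radon transform, \eqref{eq:problem} is the reconstruction model to which Helou, Zibetti and Herman~\cite{hzh} apply their Fast Proximal Gradient Method (FPGM). When $R=I$ it is the \emph{denoising} problem~\cite{rof}, whose solution is the proximal point needed in each iteration of such a method.

The analysis in~\cite{hzh} improves the constant in an $O(1/k^2)$ bound, assuming exact proximal points. The TV experiments there replace each proximal point by ten steps of an inner iteration. Behind this and much related work lies a larger question: can~\eqref{eq:problem}, or at least the proximal step, be solved to high accuracy in time nearly linear in the number $n$ of pixels? High accuracy means that the time depends polylogarithmically on the inverse of the error. For the anisotropic TV the proximal step can be solved this fast. For the isotropic TV, which is the one used in~\cite{hzh}, we prove the following. All running times refer to high accuracy and omit logarithmic factors.
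\begin{enumerate}
\item Denoising plane images in time $n^\tau$, $\tau\ge1$, would solve dense $K\times K$ linear programs with bounded solutions in time $K^{2\tau}$. For $\tau=1$ this is the time needed to read the program. Denoising volumes in time $n^\tau$ would solve such programs with $m$ nonzero coefficients in time $m^{3\tau/2}$ (Corollary~\ref{cor:lp}).
\item In two and three dimensions, denoising is equivalent to solving arbitrary linear programs whose constraints are local on the grid (Theorem~\ref{thm:equivalence}).
\item In the plane, the hardness is shared by every forward-difference TV that treats the axes alike, except those that are sums of absolute differences of pixel values (Corollary~\ref{cor:dichotomy}).
\item The plane hardness holds also for a well-sampled parallel-beam scanner with a band-limited detector (Corollary~\ref{cor:ct}).
\end{enumerate}
The denoised images in our construction have a contrast that is polynomially small relative to $\lambda$. The results therefore do not restrict what can be done at the modest accuracy that suffices for viewing.

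The rest of this section fixes the terminology, and Section~\ref{sec:review} discusses earlier work. The reduction is described in Section~\ref{sec:new} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:ct} treats tomography and Section~\ref{sec:conclusions} lists open questions.

\subsection{Total Variation}

Images are indexed by $\{1,\dots,N\}^d$, where $d\in\{2,3\}$ and $n=N^d$. We speak of pixels in both dimensions. The \emph{stencil} based at pixel $i$ is $\{i,i+e_1,\dots,i+e_d\}$, where the $e_k$ are the coordinate vectors. For a fixed norm $\nu$ on $\R^d$, let
\begin{equation}
TV(\bx):=\sum_i\nu(D_i\bx),\qquad D_i\bx:=(x_{i+e_1}-x_i,\dots,x_{i+e_d}-x_i),
\end{equation}
with differences that leave the grid set to zero. The Euclidean norm $\|\cdot\|$ gives the \emph{isotropic} TV. A norm on $\R^2$ is \emph{symmetric} if $\nu(v_1,v_2)=\nu(v_2,v_1)$. It is \emph{of cut type} if
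\begin{equation}
\nu(\bv)=a|v_1|+a|v_2|+a'|v_1-v_2|,\qquad a>0,\quad a'\ge0.\label{eq:cut}
\end{equation}
The anisotropic TV is the case $a=1$, $a'=0$.

A \emph{$\rho$-minimizer} is a point $\bx\in X$ with $\Psi(\bx)\le\min_X\Psi+\rho$. Multiplying $\bb$, $\lambda$ and $\bx$ by $s>0$ multiplies $\Psi$ by $s^2$, so running times are stated for $\|\bb\|_\infty\le1$ and $0<\lambda\le1$. We say that~\eqref{eq:problem} \emph{admits exponent} $\tau\ge1$ if some algorithm finds a $\rho$-minimizer in $n^\tau\log^{O(1)}(n/\rho)$ arithmetic operations for every $\rho\in(0,1/2)$.

\subsection{Linear Programs}

A \emph{system} is a set of inequalities $A\bu\le\mathbf r$ in which all entries of $A$ and $\mathbf r$ lie in $[-1,1]$. An \emph{$\epsilon$-solution} is a vector with $\|\bu\|_\infty\le1$ that violates no inequality by more than $\epsilon$. The system is \emph{solvable} if it has a $0$-solution. The task is to find an $\epsilon$-solution of a solvable system, given $\epsilon\in(0,1/2)$. A linear program with a known bound on a solution is brought to this form by scaling and by bisection on the objective value.

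A system is \emph{local}, with side $K$ and density $h$, if its unknowns and inequalities are assigned to \emph{sites} in $\{1,\dots,K\}^d$, at most $h$ to a site, so that $A_{ij}\ne0$ only when the sites of $i$ and $j$ are at distance at most $1$. Distances between sites are measured in the maximum norm. Local systems admit exponent $\tau$ if the task can be done for them in $K^{d\tau}(h\log(K/\epsilon))^{O(1)}$ operations.

\section{Literature Review}\label{sec:review}

The usual solvers for isotropic denoising are Chambolle's dual iteration~\cite{cha}, the accelerated dual method of Beck and Teboulle~\cite{bt}, and primal-dual methods~\cite{cp}. Their iterations take linear time, but their worst-case iteration bounds are polynomial in the inverse accuracy. The same is true of the bounds of Chin, M\k{a}dry, Miller and Peng~\cite{cmmp}. Interior point methods~\cite{gy} reach high accuracy, at a cost superlinear in $n$. For tomography, practical progress has come from momentum~\cite{hzh}, preconditioning~\cite{rkw,sp} and semismooth Newton methods~\cite{ghk}.

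Norms of cut type are different. Each level set of the denoised image solves a minimum cut problem, and each further binary digit of the image costs one round of cuts on disjoint subgraphs~\cite{hoc,cd}. Maximum flows with many sources and sinks take $O(n\log^3n)$ time in planar graphs~\cite{bkm}, and almost linear time in general sparse graphs~\cite{ckl}. To our knowledge it has been open whether the isotropic TV allows anything comparable.

General linear programs can be solved in about the current matrix multiplication time~\cite{cls}. We know of no $K^{2+o(1)}$ algorithm even for dense $K\times K$ linear equations. Nor do we know of a truly subquadratic high-accuracy algorithm for general sparse equations; see~\cite{pv}. Planar minimum cost flow takes nearly linear time~\cite{dgg}. For general programs with separators of size $O(\sqrt n)$, which include plane local systems of bounded density, the best exponent known to us is $3/2$, due to Dong, Goranci, Li, Sachdeva and Ye~\cite{dgl}.

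Other special problems are known to be as hard as linear programming. Examples are two-commodity flow~\cite{itai,dkz} and the local polytope relaxation of labeling problems, including on planar graphs~\cite{pw}. The closest earlier result is that of Kyng and Zhang~\cite{kz}. They show that the class of linear systems arising in interior point methods for isotropic TV, on arbitrary weighted graphs, is as hard as the class of all linear systems. That result concerns a subroutine of one family of algorithms, and its reduction chooses the graph and the weights. Ours concerns the minimization problem itself, on the unweighted grid, with only the data free.

Several ingredients are borrowed. Binary expansion of the coefficients is used as in~\cite{itai,pw}. Our three-gate crossing imitates the planar crossover for Boolean circuits~\cite{mcc}, and the routing in three dimensions follows Kolmogorov and Barzdin~\cite{kb}. The choice of data is suggested by Zarantonello's formula for the directional derivative of a convex projection~\cite{zar}. The new observation is that a stencil in which three constant regions meet can enforce a three-term linear equation, and that such stencils can be wired together without unwanted constraints.

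\section{The New Reduction}\label{sec:new}

We work under the following hypothesis, which the isotropic TV satisfies in both dimensions:
\begin{quote}
(H) Either $d=2$ and $\nu$ is symmetric and not of cut type, or $d=3$ and $\nu$ is Euclidean.
\end{quote}
The letter $C$ denotes constants that depend only on $\nu$ and may change between occurrences.

Let $\by$ assign to each stencil a vector $\by_i$ with $\langle\by_i,\bv\rangle\le\nu(\bv)$ for all $\bv$, and write $D^T\by:=\sum_iD_i^T\by_i$. Every term of the sum
\begin{equation}
P(\bx):=TV(\bx)-\langle D^T\by,\bx\rangle=\sum_i\bigl(\nu(D_i\bx)-\langle\by_i,D_i\bx\rangle\bigr)\label{eq:P}
\end{equation}
is nonnegative. The data in~\eqref{eq:problem} can supply the linear term $-\langle D^T\by,\bx\rangle$. We will choose $\by$ so that the zeros of $P$ encode the solutions of a given local system.

\paragraph*{Gates}
Fix vectors $\bv^0$ and $\by^0$ with $\nu(\bv^0)=\langle\by^0,\bv^0\rangle=1$ and
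\begin{equation}
\|\bv-\nu(\bv)\bv^0\|^2\le C\,\nu(\bv)\bigl(\nu(\bv)-\langle\by^0,\bv\rangle\bigr)\qquad\text{for all }\bv.\label{eq:exposed}
\end{equation}
We also require the numbers $0$, $v^0_1$, $v^0_2$ to be distinct. For the Euclidean norm, \eqref{eq:exposed} is an identity with $C=2$ whenever $\bv^0=\by^0$ is a unit vector, and we take $(-1,1)/\sqrt2$ or $(-1,1,0)/\sqrt2$. Lemma~\ref{lem:direction} provides such vectors for the other norms in (H).

A stencil with $\by_i=\by^0$ contributes nothing to $P$ exactly when $D_i\bx$ is a nonnegative multiple of $\bv^0$. List the pixels $i$, $i+e_1$, $i+e_2$ in increasing order of $0$, $v^0_1$, $v^0_2$, and call their values $\alpha$, $w$, $\beta$. For a fixed $\mu\in(0,1)$, the condition reads
\begin{equation}
G(\alpha,w,\beta):\qquad\alpha\le\beta\quad\text{and}\quad w=(1-\mu)\alpha+\mu\beta,\label{eq:gate}
\end{equation}
together with $x_{i+e_3}=x_i$ if $d=3$. We call~\eqref{eq:gate} a \emph{gate}. A constraint holds \emph{within $\eta$} if none of its equations and inequalities is violated by more than $\eta$.

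\paragraph*{From Inequalities to Gates}
Take a local system of side $K$ and density $h$, and append the inequalities $\pm u_j\le1$. Introduce variables $z_0$ and $z_1$, which stand for $0$ and $1$. Each inequality then says that a sum of at most $3^dh+1$ terms $aw$ is nonpositive, where $w$ is $z_1$ or some $u_j$. Let $\ell$ be the least integer with $(3^dh+1)2^{-\ell}\le\epsilon/2$.

For each term, approximate $|a|$ within $2^{-\ell}$ by $\tilde a=\sum_{k=1}^\ell a_k2^{-k}$ with $a_k\in\{0,1\}$. Starting from $s_{\ell+1}=z_0$, introduce new variables by
\begin{equation}
s_k+s_k=s_{k+1}+\begin{cases}w&\text{if }a_k=1,\\z_0&\text{if }a_k=0,\end{cases}\qquad k=\ell,\dots,1.\label{eq:horner}
\end{equation}
Thus $s_1=\tilde aw$ when $z_0=0$. The terms of an inequality are added in a running total $t$ that starts at $z_0$. The next total $t'$ is given by $t'+z_0=t+s_1$ if $a>0$ and by $t'+s_1=t+z_0$ if $a<0$. The last total must be at most $z_0$.

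We now have \emph{relations} of only two kinds. Each is replaced by gates, using new variables:
\begin{align}
w_1\le w_2:&\quad G(w_1,w,w_2);\label{eq:order}\\
w_1+w_3=w_2+w_4:&\quad G(\alpha,w_1,\beta),\ G(\alpha,w_2,\beta'),\ G(\alpha',w_3,\beta'),\ G(\alpha',w_4,\beta).\label{eq:sum}
\end{align}
All new variables and gates are assigned to the site of the inequality they come from.

\paragraph*{Layout}
Form a graph with a vertex for each gate. Represent each variable by a tree of branch vertices, joined by an edge to each of its occurrences in a gate. The trees of $z_0$ and $z_1$ visit every site, and every other tree stays at the site of its variable. This can be done with degrees at most $3$, with at most $h'=O(h^2\ell)$ vertices per site, and with edges only between sites at distance at most $1$.

Give each vertex a number $k\in\{0,\dots,3^dh'-1\}$ that encodes its site modulo $3$ and its rank within the site. Distinct vertices whose sites are at distance at most $2$ get distinct numbers. Let $H=5\cdot3^dh'$ and $\mathbf1=(1,\dots,1)$. A vertex with site $s$ and number $k$ receives the box $Hs+5k\mathbf1+[0,4]^d$, inside the tile $Hs+[0,H)^d$. Its edges receive distinct \emph{ports} among the points $Hs+(5k+j)\mathbf1$, $j=1,2,3$. Join the two ports of each edge by the axis-parallel path that changes the coordinates one after another.

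Every point of a path shares $d-1$ coordinates with the ports of that path, and lies in a tile at distance at most $1$ from the sites of both ends. Distinct ports with sites at distance at most $2$ differ in every coordinate. It follows that a path meets only the boxes of its two ends. It also follows that the paths are disjoint if $d=3$, and meet only in right-angle crossings if $d=2$. We erase the parts of the paths that lie inside boxes.

For $d=2$ we remove the remaining crossings. Two wires whose values are meant to satisfy $\alpha\le\beta$ are crossed by the gates
\begin{equation}
G_1=G(\alpha,w,\beta),\qquad G_2=G(\alpha,w,\beta'),\qquad G_3=G(\alpha',w,\beta').\label{eq:cross1}
\end{equation}
Here $w$ is new and $\alpha'$, $\beta'$ continue the two wires. Draw the path $\beta,G_1,\alpha,G_2,\beta',G_3,\alpha'$ on a line, with $w$ below it. The four wires can then leave upwards in the order $\beta,\alpha,\beta',\alpha'$, so this is a plane drawing of a crossing. To cross arbitrary wires $w_1$ and $w_2$, replace a piece of $w_1$ by
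\begin{equation}
G(\alpha,w_1,\beta),\qquad G(\alpha,w_1',\beta),\label{eq:cross2}
\end{equation}
with new parallel wires $\alpha$ and $\beta$ between these gates. Let $w_2$ cross both by~\eqref{eq:cross1}, with the intended order $\alpha\le w_2\le\beta$.

\paragraph*{Pixels}
For $d=2$ a wire is drawn as a chain of aligned $2\times2$ blocks of pixels, with consecutive blocks sharing a side. A gate is drawn as follows, where the three arms continue straight outwards and dots are background:
\begin{equation}
\begin{array}{r|ccccccc}
3&\cdot&\cdot&\sC&\sC&\cdot&\cdot&\cdot\\
2&\cdot&\cdot&\sC&\sC&\cdot&\cdot&\cdot\\
1&\cdot&\cdot&\sA&\boxed{\sC}&\sC&\cdot&\cdot\\
0&\sA&\sA&\sA&\boxed{\sA}&\boxed{\sB}&\sB&\sB\\
-1&\sA&\sA&\sA&\sA&\sB&\sB&\sB\\
-2&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\\hline
&-3&-2&-1&0&1&2&3
\end{array}\label{eq:picture}
\end{equation}
The boxed pixels are the \emph{terminals}, and they form the \emph{central} stencil. The only stencils that meet more than one arm are based at $(0,0)$, $(0,-1)$, $(1,0)$ and $(-1,1)$. None of these contains background. Since $\nu$ is symmetric, we may exchange the two coordinates in the picture, in $\bv^0$ and in $\by^0$. This gives the same gate with its arms in the opposite cyclic order. Hence three wires that enter a box in any order can be led to a gate without crossings.

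For $d=3$ a wire is a lattice path one pixel thick. The arms of a gate begin as $\sA=\{te_3:t\ge0\}$, $\sB=\{te_1:t\ge1\}$ and $\sC=\{te_2:t\ge1\}$, with terminals $0$, $e_1$, $e_2$. Two pixels share a stencil only if their difference is $\pm e_j$ or $e_j-e_k$, and then they share just one. So only the central stencil, based at $0$, meets more than one arm, and it contains no background.

In each box we connect the entering wires to a branch point or to a gate. There are finitely many configurations of boxes and crossings. After magnification by a fixed factor, all of them can therefore be drawn in pixels. Cutting the drawing between the arms of each gate splits it into connected pieces, called \emph{nets}. We take the magnification large enough that no stencil other than those just listed meets two nets, and we leave a margin of background. The image has side $O(Kh^2\ell)$ and can be padded to any larger side. The paths have total length $O(K^dh'H)=O(n)$, so the drawing takes $O(n)$ operations.

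\paragraph*{The Data}
At each gate let $\boldsymbol\pi$ take the values $0$, $v^0_1$, $v^0_2$ on the arms $\sA$, $\sB$, $\sC$. Define $\by$ as follows:
\begin{itemize}
\item at a central stencil, $\by_i=\by^0$, with its coordinates exchanged if those of the picture were;
\item at any other stencil that meets two arms, $\by_i$ is a subgradient of $\nu$ at $D_i\boldsymbol\pi$;
\item at a stencil that meets a net $W$ and the background, $\by_i$ is a subgradient of $\nu$ at $D_i\mathbf1_W$, where $\mathbf1_W$ is the indicator image of $W$;
\item at all remaining stencils, $\by_i=\mathbf0$.
\end{itemize}
These vectors are taken from a fixed finite list. A subgradient $\by_i$ of a norm at $\bv$ satisfies $\langle\by_i,\cdot\rangle\le\nu$, with equality on the nonnegative multiples of $\bv$.

For each variable $w$ of~\eqref{eq:order} and~\eqref{eq:sum}, let $i(w)$ be the terminal of one of its occurrences in those gates. Define $\bg$ by $\langle\bg,\bx\rangle=x_{i(z_1)}-x_{i(z_0)}$. When this number is positive, we decode $\bx$ by
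\begin{equation}
u_j(\bx):=\text{the point of }[-1,1]\text{ nearest to }\frac{x_{i(u_j)}-x_{i(z_0)}}{\langle\bg,\bx\rangle}.\label{eq:decode}
\end{equation}
Algorithm~\ref{alg:main} collects the steps. Its constants $C_1,C_2\ge1$ are fixed in the next section. For denoising, Step~\ref{step:data} is simply $\bb=\bc$.

\begin{algorithm}[ht]
\caption{Linear programming by one TV minimization}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input} a local system, $\epsilon\in(0,1/2)$, $\sigma\in(0,1]$, $R$
\STATE \textbf{set} $\by$ and $\bg$ from the drawing of the system
\STATE \textbf{set} $B=C_1n$, $\ \delta=\sigma\epsilon^2/(C_2n^5)$, $\ \rho=\delta^2/(16B^2)$
\STATE \textbf{set} $\bc=D^T\by+\delta\bg$
\STATE \textbf{set} $\bb$ such that $\|R^T\bb-\bc\|\le\rho$\label{step:data}
\STATE \textbf{set} $\bx$ to a $\rho$-minimizer of~\eqref{eq:problem} with $\lambda=1$\label{step:solve}
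\STATE \textbf{return} $\bu(\bx)$
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:analysis}

The first lemma shows that every norm allowed by (H) has a gate.

\begin{lemma}\label{lem:direction}
Let $\nu$ be a symmetric norm on $\R^2$ that is not of cut type. Then there are $\bv^0$ and $\by^0$ with $\nu(\bv^0)=\langle\by^0,\bv^0\rangle=1$ that satisfy~\eqref{eq:exposed} and for which $0$, $v^0_1$, $v^0_2$ are distinct.
\end{lemma}

\begin{proof}
Let $U$ be the unit ball of $\nu$. Let $U_0$ be the convex hull of the six boundary points of $U$ on the lines $v_1=0$, $v_2=0$ and $v_1=v_2$. If $U=U_0$, then $\nu$ is linear on each of the six sectors between these lines. It then equals~\eqref{eq:cut} with $a=\nu(1,1)/2$ and $a'=\nu(1,0)-a$, because the two functions agree on the lines. Here $a'\ge0$ by symmetry and the triangle inequality. This case is excluded, so there is a vector $\mathbf w$ with $\max_U\langle\mathbf w,\cdot\rangle>\max_{U_0}\langle\mathbf w,\cdot\rangle$.

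Let $\bv^0$ maximize $\|\bv+t\mathbf w\|$ over $U$. For large $t$ it lies outside $U_0$. Being a boundary point of $U$, it then lies on none of the three lines. Expanding $\|\bv+t\mathbf w\|^2\le\|\bv^0+t\mathbf w\|^2$ gives
\[
\langle\bv^0+t\mathbf w,\bv^0-\bv\rangle\ge\tfrac12\|\bv-\bv^0\|^2\qquad\text{for }\bv\in U.
\]
Taking $\bv=\mathbf0$ shows that $q:=\langle\bv^0+t\mathbf w,\bv^0\rangle>0$. With $\by^0=(\bv^0+t\mathbf w)/q$ we obtain~\eqref{eq:exposed}, with $C=2q$, for $\nu(\bv)=1$. The general case follows by homogeneity.
\end{proof}

Next we check the small networks of gates.

\begin{lemma}\label{lem:gadgets}
\emph{(a)} Give the variables of a relation values of modulus at most $S$ that satisfy it, or give the two wires of a crossing any values of modulus at most $S$. Then the corresponding gates can be satisfied with new values of modulus at most $CS$, and with each wire of a crossing keeping its value.

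\emph{(b)} If the gates hold within $\eta$, then the relation holds within $C\eta$, and the two ends of each wire of a crossing differ by at most $C\eta$.
\end{lemma}

\begin{proof}
Both parts are immediate for~\eqref{eq:order}.

For (a) in~\eqref{eq:sum}, take $\alpha=-S-2S/(1-\mu)$ and $\alpha'=\alpha+(w_3-w_2)/(1-\mu)$. Determine $\beta$ and $\beta'$ from the equations of the first two gates. Then $(1-\mu)\alpha'+\mu\beta'=w_3$ and $(1-\mu)\alpha'+\mu\beta=w_1+w_3-w_2=w_4$. The four inequalities hold because $\alpha,\alpha'\le-S\le w_k$. For (b), the gates show that both $w_1+w_3$ and $w_2+w_4$ are within $2\eta$ of $(1-\mu)(\alpha+\alpha')+\mu(\beta+\beta')$.

The gates~\eqref{eq:cross1} can be satisfied with $\alpha'=\alpha$ and $\beta'=\beta$ whenever $\alpha\le\beta$. If they hold within $\eta$, subtracting consecutive equations gives $\mu|\beta-\beta'|\le2\eta$ and $(1-\mu)|\alpha-\alpha'|\le2\eta$.

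For (a) in~\eqref{eq:cross2}, take $\alpha=w_1-\mu t$ and $\beta=w_1+(1-\mu)t$ with $t=2S/\min\{\mu,1-\mu\}$. Then $\alpha\le w_2\le\beta$, as intended. For (b), the previous paragraph shows that $\alpha$, $\beta$ and $w_2$ each change by at most $C\eta$. The two gates in~\eqref{eq:cross2} then give $|w_1-w_1'|\le C\eta$.
\end{proof}

The following lemma relates $P$ to the original system. Errors only add up along the wires, so no condition number of the system appears.

\begin{lemma}\label{lem:image}
\emph{(a)} If the local system is solvable, there is an image $\bar\bx\ge0$ with $P(\bar\bx)=0$, $\langle\bg,\bar\bx\rangle=1$ and $\|\bar\bx\|\le C_1n$, where $C_1$ depends only on $\nu$.

\emph{(b)} Let $0<\gamma\le1\le S$. If $P(\bx)\le\gamma$, $\|\bx\|_\infty\le S$ and $\langle\bg,\bx\rangle=1$, then $\bu(\bx)$ is an $\bigl(\epsilon/2+Cn^2\sqrt{\gamma S}\bigr)$-solution.
\end{lemma}

Rounding the coefficients could destroy exact solvability. To prevent this, the construction is applied after a preliminary relaxation, which is part of the drawing in Algorithm~\ref{alg:main}. Each given inequality $\langle\mathbf a,\bu\rangle\le r$ is replaced by
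\begin{equation}
\tfrac12\langle\mathbf a,\bu\rangle\le\tfrac12r+\epsilon/8,\label{eq:relax}
\end{equation}
and two more binary digits are kept, so that $(3^dh+1)2^{-\ell}\le\epsilon/8$. For $\|\bu\|_\infty\le1$, rounding then changes the difference of the two sides of~\eqref{eq:relax} by at most $\epsilon/8$. The appended inequalities $\pm u_j\le1$ are not relaxed. Rounding only multiplies them by $1-2^{-\ell}$.

\begin{proof}
(a) A solution of the given system satisfies all the rounded inequalities. With $z_0=0$ and $z_1=1$ it extends to a solution of the relations, with values of modulus at most $Ch$. Apply Lemma~\ref{lem:gadgets}(a) first to the relations and then to the crossings. Each net receives a value of modulus at most $Ch$, and all gates hold. Gates are invariant under the addition of a common constant, so we may shift the values into $[0,Ch]$.

Let $\bar\bx$ have these values on the nets and vanish on the background. Then $\langle\bg,\bar\bx\rangle=1$ and $\|\bar\bx\|\le Ch\sqrt n\le C_1n$, since $h\le N\le\sqrt n$. On the arms of a gate, $\bar\bx$ is a constant plus a nonnegative multiple of $\boldsymbol\pi$. The stencils that meet several arms contain no background, so their terms in~\eqref{eq:P} vanish. On a stencil that meets a net $W$ and the background, $\bar\bx$ is a nonnegative multiple of $\mathbf1_W$, so that term vanishes too. On every other stencil $\bar\bx$ is constant. Hence $P(\bar\bx)=0$.

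(b) Put $\xi=\sqrt{\gamma S}\ge\gamma$. By~\eqref{eq:exposed}, the values at the three terminals of each gate satisfy that gate within $C\xi$. We now compare terminals that lie on the same net.

Let $d=2$. Stencils contained in one arm or wire have $\by_i=\mathbf0$, so the sum of $\nu(D_i\bx)$ over them is at most $\gamma$. The lower left pixels of two adjacent blocks of a wire are linked by two overlapping stencils of this kind. In~\eqref{eq:picture}, each terminal is linked in the same way to the lower left pixel of a block of its arm:
\begin{itemize}
\item $(0,0)$ to $(-1,-1)$, through the stencils based at $(-1,0)$ and $(-1,-1)$;
\item $(1,0)$ to $(1,-1)$, through the stencil based at $(1,-1)$;
\item $(0,1)$ to $(-1,3)$, through the stencils based at $(0,1)$ and $(-1,2)$.
\end{itemize}
So the values at any two terminals of a net differ by at most $C\gamma$. By Lemma~\ref{lem:gadgets}(b), the value of a wire changes by at most $C\xi$ at each crossing, and there are at most $n$ crossings.

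Let $d=3$. Two consecutive pixels of a net lie in a common stencil. If $\by_i=\mathbf0$ there, their values differ by at most $C\gamma$. Otherwise $\by_i$ is a unit vector parallel to $D_i\mathbf1_W$ or to $D_i\boldsymbol\pi$, and the image $\mathbf1_W$ or $\boldsymbol\pi$ takes equal values at the two pixels. By the Euclidean form of~\eqref{eq:exposed}, $D_i\bx$ is within $C\xi$ of a multiple of $\by_i$. So the two values differ by at most $C\xi$.

In both dimensions, then, the value at each occurrence of a variable $w$ in~\eqref{eq:order} or~\eqref{eq:sum} is within $Cn\xi$ of $x_{i(w)}$. Assign to $w$ the value $x_{i(w)}-x_{i(z_0)}$. Then $z_0=0$ and $z_1=1$, and by Lemma~\ref{lem:gadgets}(b) all relations hold within $\eta:=Cn\xi$.

Each step of~\eqref{eq:horner} halves the earlier errors, so $|s_1-\tilde aw|\le\eta$. Thus a rounded inequality with $p$ terms holds within $Cp\eta$. In particular $|u_j|\le1+C\eta$, and the clipping in~\eqref{eq:decode} moves $u_j$ by at most $C\eta$. The vector $\bu(\bx)$ therefore satisfies~\eqref{eq:relax} within $\epsilon/8+Ch\eta$. It satisfies the given inequalities within $\epsilon/2+Ch\eta$, and $h\le n$.
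\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \emph{(H)}. There is a constant $C_0$, depending only on $\nu$, with the following property. Let a solvable local system have side $K$ and density $h$, let $\epsilon\in(0,1/2)$, and let $n=N^d$ with $N\ge C_0Kh^2\log(h/\epsilon)$. Let $R$ satisfy
\begin{equation}
\sigma\|\bx\|\le\|R\bx\|\le\|\bx\|\qquad\text{for all }\bx\in\R^n\label{eq:sigma}
\end{equation}
with $\sigma>0$. Then Algorithm~\ref{alg:main} returns an $\epsilon$-solution, whatever choices are made in Steps~\ref{step:data} and~\ref{step:solve}. The other steps take $O(n)$ operations, $\|\bc\|_\infty\le C_0$, and $\rho\ge\sigma^2\epsilon^4/(C_0n^{12})$.
\end{theorem}

\begin{proof}
The last three assertions follow from the construction. Put $\tilde\bg=\bg+(R^T\bb-\bc)/\delta$. Since $\delta\le\sigma B$,
\begin{equation}
\|\tilde\bg-\bg\|\le\frac\rho\delta\le\frac{\sigma}{16B}.\label{eq:perturb}
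\end{equation}
Because $R^T\bb=D^T\by+\delta\tilde\bg$, every image satisfies
\begin{equation}
\Psi(\bx)-\Psi(\mathbf0)=\tfrac12\|R\bx\|^2+P(\bx)-\delta\langle\tilde\bg,\bx\rangle.\label{eq:identity}
\end{equation}
Take $\bar\bx$ from Lemma~\ref{lem:image}(a). By~\eqref{eq:perturb}, $\langle\tilde\bg,\bar\bx\rangle\ge1/2$. With $s=\delta/(2B^2)$, the point $s\bar\bx$ belongs to $X$, and the right side of~\eqref{eq:identity} at that point is at most $s^2B^2/2-\delta s/2=-2\rho$.

Now let $\bx$ be a $\rho$-minimizer and put $\tilde t=\langle\tilde\bg,\bx\rangle$. Comparing $\bx$ with $s\bar\bx$ gives
\begin{equation}
\tfrac12\|R\bx\|^2+P(\bx)+\rho\le\delta\tilde t.\label{eq:key}
\end{equation}
Hence $\tilde t>0$ and $P(\bx)\le\delta\tilde t$. Also $\sqrt{2\rho}\,\|R\bx\|\le\frac12\|R\bx\|^2+\rho\le\delta\tilde t$, so
\begin{equation}
\|R\bx\|\le3B\tilde t\qquad\text{and}\qquad\|\bx\|\le4B\tilde t/\sigma.\label{eq:size}
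\end{equation}
By~\eqref{eq:perturb}, $t:=\langle\bg,\bx\rangle\ge\tilde t/2>0$. Since $P$ is positively homogeneous,
\[
\langle\bg,\bx/t\rangle=1,\qquad P(\bx/t)\le2\delta,\qquad\|\bx/t\|_\infty\le8B/\sigma.
\]
By Lemma~\ref{lem:image}(b), the vector $\bu(\bx)=\bu(\bx/t)$ violates no inequality by more than
\[
\frac\epsilon2+Cn^2\sqrt{\frac{16\delta B}\sigma}=\frac\epsilon2+4C\epsilon\sqrt{\frac{C_1}{C_2}}.
\]
This is at most $\epsilon$ when $C_2$ is large enough.
\end{proof}

The tolerance in Step~\ref{step:data} means that, for denoising, the data can be rounded to $O(\log(n/\epsilon))$ bits per pixel. A first consequence of the theorem is a classification of the plane models.

\begin{corollary}\label{cor:dichotomy}
Let $d=2$ and let $\nu$ be symmetric. If $\nu$ is of cut type, denoising admits exponent $1$. Otherwise, every exponent admitted by denoising is admitted by plane local systems.
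\end{corollary}

\begin{proof}
The first statement is known. A TV of cut type is a weighted sum of absolute differences over the edges of a planar graph, the triangular lattice. The bisection method of~\cite{hoc,cd} computes the unconstrained minimizer within $\rho/(Cn)$ in every pixel, using $O(\log(n/\rho))$ rounds of minimum cuts. Each round costs $O(n\log^3n)$ by~\cite{bkm}. For $X=\R^n_+$ one keeps only the positive level sets.

For the second statement, use Theorem~\ref{thm:main} with $R=I$ and the least allowed $N$, and divide $\bb$ and $\lambda$ by $C_0$. Then $n=K^d(h\log(1/\epsilon))^{O(1)}$ up to a constant factor, and $\log(1/\rho)=O(\log(n/\epsilon))$.
\end{proof}

The hard case includes the $\ell_p$ norms for all $1<p\le\infty$ and the norm whose unit ball is a regular octagon with vertices on the axes. So the difficulty is not caused by the square root in the isotropic TV. For that TV there is also a reduction in the opposite direction.

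\begin{theorem}\label{thm:equivalence}
Let $d\in\{2,3\}$ and $\tau\ge1$. Isotropic denoising in dimension $d$ admits exponent $\tau$ if and only if local systems in dimension $d$ do.
\end{theorem}

\begin{proof}
One direction follows from Theorem~\ref{thm:main} as in Corollary~\ref{cor:dichotomy}. For the other we use the approximation of the cone $\|(v_1,v_2)\|\le t$ due to Ben-Tal and Nemirovski~\cite{bn}. With $\vartheta_k=\pi/2^{k+1}$ and $k=1,\dots,\ell$, it consists of the linear constraints
\begin{gather*}
p_0\ge|v_1|,\qquad q_0\ge|v_2|,\qquad p_\ell\le t,\qquad q_\ell\le p_\ell\tan\vartheta_\ell,\\
p_k=p_{k-1}\cos\vartheta_k+q_{k-1}\sin\vartheta_k,\qquad q_k\ge|q_{k-1}\cos\vartheta_k-p_{k-1}\sin\vartheta_k|.
\end{gather*}
If $\|\bv\|\le t$, choose $p_0$ and each $q_k$ as small as allowed. Then $(p_k,q_k)$ has length $\|\bv\|$ and polar angle in $[0,\vartheta_k]$, so all the constraints hold. Conversely, if they hold within $\epsilon$, the length of $(p_k,q_k)$ drops by at most $C\epsilon$ per step. For bounded $t$ this gives $\|\bv\|\le t+C(4^{-\ell}+\ell\epsilon)$.

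For a trial value $T\in[0,\Psi(\mathbf0)]$, consider the constraints
\[
\bx\in X,\qquad\|(2(x_i-b_i),s_i-1)\|\le s_i+1,\qquad\|D_i\bx\|\le t_i,\qquad\frac1n\sum_i\Bigl(\frac{s_i}2+\lambda t_i\Bigr)\le\frac Tn.
\]
The second says that $(x_i-b_i)^2\le s_i$. If $d=3$, split the third into two cones of the above form. Express the last by partial sums along a path through all pixels. Replace each cone by its approximation, relaxed by $\epsilon$ so that rounded sines and cosines can be used.

Truncation shows that the denoised image lies in $[-1,1]^n$, so all the variables may be bounded by a constant. After scaling we have a local system of side $N$ and density $O(\ell)$. It is solvable if $T\ge\min_X\Psi$. Any $\epsilon$-solution gives, after projection onto $X$, an image with
\[
\Psi(\bx)\le T+Cn(4^{-\ell}+\ell\epsilon)\le T+\rho/2,
\]
for suitable $\ell=O(\log(n/\rho))$ and $\epsilon=(\rho/n)^{O(1)}$. Run the solver up to its time bound and check its output. A failure proves that $T<\min_X\Psi$. Bisection on $T$ therefore yields a $\rho$-minimizer after $O(\log(n/\rho))$ calls.
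\end{proof}

It remains to pass from local systems to general ones.

\begin{corollary}\label{cor:lp}
Consider isotropic denoising, and let $\tau\ge1$.

\emph{(a)} An $\epsilon$-solution of any solvable $K\times K$ system can be read from an $(\epsilon/K)^{O(1)}$-minimizer for one plane image with $O(K^2\log^2(K/\epsilon))$ pixels. If plane denoising admits exponent $\tau$, this takes $K^{2\tau}\log^{O(1)}(K/\epsilon)$ operations in all.

\emph{(b)} If denoising of volumes admits exponent $\tau$, an $\epsilon$-solution of any solvable system with $m$ nonzero coefficients, and no zero rows or columns, can be found in $m^{3\tau/2}\log^{O(1)}(m/\epsilon)$ operations.

\emph{(c)} If plane denoising, with $\bb$, $\lambda$ and $\rho$ written in binary, can be done in polylogarithmic time on polynomially many processors, then $\mathrm P=\mathrm{NC}$.
\end{corollary}

\begin{proof}
(a) At site $(i,j)$ put a copy $u_{ij}$ of $u_j$ and a partial sum $s_{ij}$. With $s_{i0}=0$, require
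\[
u_{ij}=u_{i-1,j}\ \ (i>1),\qquad s_{ij}=s_{i,j-1}+A_{ij}u_{ij}/K,\qquad s_{iK}\le r_i/K.
\]
This is a solvable local system of side $K$ and bounded density. In an $\epsilon'$-solution of it, $(u_{1j})_j$ is a $2K^2\epsilon'$-solution of $A\bu\le\mathbf r$. Apply Theorem~\ref{thm:main} with $\epsilon'=\epsilon/(2K^2)$.

(b) Use copies and partial sums as in (a), but only for the nonzero entries, and divide by $m$ instead of $K$. Each entry is linked to at most four others, namely its neighbors in its row and its column. Place the entries at distinct sites $(p,q,1)$ with $p,q\le K_0=\lceil\sqrt m\,\rceil$. Route a link along
\[
(p,q,1)\to(p,q,z)\to(p',q,z)\to(p',q',z)\to(p',q',1).
\]
Choose the height $z$ different from those of all earlier links with the same $q$ or the same $p'$. At most $8K_0$ heights are excluded, so $z\le8K_0+1$ is possible. Every site then lies on a bounded number of routes. Copy the transmitted variable from site to site along each route.

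In $O(m^{3/2})$ operations we obtain a solvable local system of side $O(\sqrt m)$ and bounded density. Errors add along the routes, so an $\epsilon'$-solution of it gives an $m^{O(1)}\epsilon'$-solution of the original system. Apply Theorem~\ref{thm:main} with $d=3$.

(c) We use the usual proof that linear programming is P-hard~\cite{dlr}. Take a circuit of AND and NOT nodes, with $J$ nodes in all and fixed inputs. Encode NOT by $w=1-u$, and AND by $0\le w\le u$, $w\le u'$, $w\ge u+u'-1$. Require the output to equal $1$. If the circuit is true, the system is solvable. In any $\epsilon$-solution, the $j$-th node in topological order is within $(2^j-1)\epsilon$ of its truth value. So for $\epsilon=2^{-J-2}$, the circuit is true exactly when the procedure in (a) returns an $\epsilon$-solution.

Here $n$ and $\log(1/\rho)$ are polynomial in $J$. Each pixel of the drawing is determined by comparing its coordinates with polynomially many explicitly given boxes and segments. The data, the decoding and the final check need only arithmetic on numbers of polynomial length, including an approximation of $\sqrt2$. All of this is in NC.
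\end{proof}

The corollary also bears on convergence rates, because $\rho$ is only polynomially small. Suppose that for every $s$ there were an isotropic denoising method with nearly linear cost per iteration and objective gap $O(n^C/k^s)$ after $k$ iterations, with $C$ independent of $s$. Then dense systems could be solved to any inverse polynomial accuracy in time $O(K^{2+\gamma})$ for every $\gamma>0$. A linear rate with $n^{o(1)}$ such iterations per digit would have the same consequence.

\section{Tomographic Image Reconstruction}\label{sec:ct}

Theorem~\ref{thm:main} applies to every system matrix that satisfies~\eqref{eq:sigma}. Proximal gradient methods, including FPGM, use only gradients and differences of objective values. They depend on the data only through the backprojection $R^T\bb$, so they can be run directly with $\bc$ in its place. For a statement about all algorithms we must also carry out Step~\ref{step:data} quickly. We do this for a standard idealized scanner.

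\paragraph*{Data Geometry}
Let $\psi_\bx$ be the function that equals $x_i$ on the $i$-th unit pixel of $[-N/2,N/2]^2$ and vanishes outside that square. Let $M=\kappa N$, where $\kappa\ge5$ is a fixed integer. The scanner takes the parallel projections of $\psi_\bx$ at the angles $\theta_j=j\pi/M$, $0\le j<M$. Each projection is supported in $(-M/2,M/2)$. The detector is band-limited: it records the Fourier partial sum of order $M$ of the projection on this interval, at $2M+1$ equally spaced points of a period. Let $R\bx$ be the vector of these $O(n)$ values, divided by $M$.

\begin{corollary}\label{cor:ct}
Let $d=2$, assume \emph{(H)}, and let $\kappa$ be a sufficiently large constant. If problem~\eqref{eq:problem} for this scanner admits exponent $\tau\ge1$, then so do plane local systems. In particular, an $\epsilon$-solution of any solvable $K\times K$ system can then be found in $K^{2\tau}\log^{O(1)}(K/\epsilon)$ operations.
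\end{corollary}

\begin{proof}
A projection has squared $L^2$ norm at most $\sqrt2N\|\bx\|^2$. By Bessel's inequality, the sum of the squares of its samples is at most three times that. Hence $\|R\|^2\le3\sqrt2N/M\le1$.

Let $\hat\psi$ be the Fourier transform of $\psi_\bx$, normalized so that $\|\hat\psi\|_{L^2}=2\pi\|\bx\|$. By the projection-slice theorem, the discrete Fourier transform of view $j$ is a fixed multiple of the values of $\hat\psi$ at the points
\[
\boldsymbol\omega_{jk}=\frac{2\pi k}M(\cos\theta_j,\sin\theta_j),\qquad|k|\le M.
\]
Divide the disc $\Delta$ of radius $2\pi$ into polar cells around these points, cutting halfway between consecutive angles and radii. The cell for $k=0$ is a double sector. The cells have diameters $O(1/M)$, and their areas $w_{jk}=w_{j,-k}$ are $O(1/M^2)$. Let $\tilde\psi$ equal $\hat\psi(\boldsymbol\omega_{jk})$ on cell $(j,k)$.

We use Gr\"ochenig's argument~\cite{gro}. For every multi-index $\alpha$ we have $\|\partial^\alpha\hat\psi\|_{L^2}\le(N/2)^{|\alpha|}\|\hat\psi\|_{L^2}$. Expanding $\hat\psi(\boldsymbol\omega_{jk})$ in a Taylor series about each point of its cell gives
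\[
\|\tilde\psi-\hat\psi\|_{L^2(\Delta)}\le\bigl(e^{C/\kappa}-1\bigr)\|\hat\psi\|_{L^2}\le\tfrac1{10}\|\hat\psi\|_{L^2}
\]
for large $\kappa$. On the square $[-\pi,\pi]^2\subset\Delta$, the transform of a unit pixel has modulus at least $4/\pi^2$. Parseval's identity for Fourier series then gives $\|\hat\psi\|_{L^2(\Delta)}\ge(4/\pi^2)\|\hat\psi\|_{L^2}$. Consequently,
\begin{equation}
\|\bx\|^2\le\sum_{j,k}w_{jk}|\hat\psi(\boldsymbol\omega_{jk})|^2\le50\|\bx\|^2.\label{eq:frame}
\end{equation}
The middle expression is $\langle\bx,R^TFR\bx\rangle$, where $F$ is a real ramp filter acting on each view and $\|F\|=O(M)$. Thus~\eqref{eq:sigma} holds with $1/\sigma=O(\sqrt N)$.

By~\eqref{eq:frame}, the iteration $\mathbf z\leftarrow\mathbf z+(\bc-R^TFR\mathbf z)/50$ contracts by the factor $49/50$. After $O(\log(n/\rho))$ steps from $\mathbf z=\mathbf0$, the vector $\bb=FR\mathbf z$ satisfies Step~\ref{step:data}. The nonuniform fast Fourier transform~\cite{dr,pst} evaluates a trigonometric polynomial with $N\times N$ coefficients at $O(n)$ points, or applies the adjoint map, to accuracy $\rho'$ in $n\log^{O(1)}(n/\rho')$ operations. Because the iteration is a contraction, $\rho'=(\rho/n)^{O(1)}$ suffices.

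So Step~\ref{step:data} takes nearly linear time. Since $\|\bb\|\le n^{O(1)}$, rescaling to $\|\bb\|_\infty\le1$ changes the required accuracy only polynomially. The conclusion follows from Theorem~\ref{thm:main} and the proof of Corollary~\ref{cor:lp}(a).
\end{proof}

\paragraph*{Discussion}
For this scanner the objective is strongly convex, and the data can be prepared by a logarithmic number of fast filtered projections and backprojections. The hardness is therefore due to the regularizer. The hard images consist of thin, faint regions that meet in many triple junctions, and at each junction the TV ties one contrast to another. A TV of cut type cannot do this, because it treats each level set separately.

\section{Conclusions and Future Work}\label{sec:conclusions}

Computing the proximal operator of the isotropic TV to high accuracy is equivalent, up to logarithmic factors, to linear programming with local constraints on the same grid. A nearly linear time algorithm for it in the plane, or for the well-sampled reconstruction problem of Section~\ref{sec:ct}, would solve dense linear programs with bounded solutions in nearly linear time. Among the symmetric forward-difference TVs in the plane, only those of cut type escape the reduction.

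The best exponent in Theorem~\ref{thm:equivalence} remains unknown, and we prove no unconditional superlinear bound on it. It would be useful to extend the classification to nonsymmetric norms and to larger stencils, and to treat scanners with few views. We have not tried to optimize the polynomial loss of accuracy in Theorem~\ref{thm:main}. Doing so would show how far beyond $O(1/k^2)$ a method with cheap iterations can go before it yields a new algorithm for linear programming.

\end{document}
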